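\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pc}{\mathcal{P}_2(\R^d)}
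\newcommand{\Pcpc}{\mathcal{P}_2(\Pc)}
\newcommand{\WL}{L^2_W(\R^d)}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Wasserstein martingales: Starting points for a prescribed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein random variables, the square-integrable random elements of Wasserstein space, carry an $L^2$ metric. Projection in this metric defines conditional means, and hence martingales. We ask what the limit of such a martingale says about its starting point. On the line, it determines it. In higher dimensions we show that, up to closure, it imposes only a convex order constraint: for every terminal law not carried by measures on parallel lines, the possible starting points are dense among the measures dominated by that law. The limit may even be deterministic. For $d\ge2$ and every full-dimensional irreducible pair $\nu\lcx\mu$ with $\nu$ non-atomic, we construct a martingale that starts at $\nu$ and converges almost surely to $\mu$. At each step, a fair coin sends it to one end of a geodesic centred at its current position. In the plane, for absolutely continuous $\mu$, we characterise the starting points exactly. They are the non-atomic $\nu\lcx\mu$ that give no mass to the one-dimensional components of the irreducible convex paving.

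\medskip
\noindent\textbf{Keywords:} Optimal transport, Wasserstein random variables, martingales, conditional barycentres, convex order, irreducible convex paving.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An $L^2$-bounded martingale in $\R^d$ can be recovered from its limit by conditioning. In particular, a fair game whose outcome is known in advance never moves. This paper determines what remains of that principle when the martingale takes values in Wasserstein space.

Passeggeri, Shenoy and Ye \cite{PSY} develop statistical optimal transport in the space of \emph{Wasserstein random variables},
\begin{equation}\label{eq:metric}
\WL=L^2\big(\Omega;(\Pc,W_2)\big),\qquad \dist(\xi,\eta)=\E\big[W_2^2(\xi,\eta)\big]^{1/2}.
\end{equation}
They work with random measures on a common probability space, and not only with their laws. Such variables can be conditioned, by projecting in $\dist$ onto the variables measurable for a smaller $\sigma$-algebra. This operation is not studied in \cite{PSY}, and it leads to our question: \emph{which measures can start a martingale with a given limit?}

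\subsection{Wasserstein martingales}
In Section \ref{sec:3} we call an adapted sequence a martingale if each term is a projection of the next. Every such martingale with a deterministic start is the image of a Hilbert space martingale obtained by composing optimal maps. This gives a convergence theorem, and a necessary condition on the starting point which extends the convex order.

\subsection{Random limits}
Section \ref{sec:4} proves a dichotomy for every terminal law (Theorem \ref{thm:random}). If the terminal measure almost surely lives on a line of fixed direction, the only starting point is the barycentre. Otherwise the necessary condition describes the closure of the set of starting points. Every non-atomic, compactly supported measure satisfying the condition strictly starts a martingale with exactly the prescribed terminal law.

\subsection{Deterministic limits}
Section \ref{sec:5} treats a non-random limit $\mu$, where we need no compactness and can use smooth steps driven by fair coins (Theorem \ref{thm:det}). For example, when $d\ge2$ there is a martingale that starts at $N(0,I)$ and converges almost surely to $N(0,2I)$. All its values have smooth positive densities and all its conditional means are unique. Yet in the plane no martingale leads from $N(0,I)$ to $N(0,\mathrm{diag}(2,1))$. Theorem \ref{thm:plane} explains the difference by a necessary and sufficient condition.

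\subsection*{Related works and literature}
Defining martingales by iterated conditional barycentres is due, in spaces of non-positive curvature, to Sturm \cite{Sturm}. There conditioning is a contraction, and the limit determines the martingale. Gozlan, Malamut and Ohta \cite{GMO} have recently proved a Strassen-type theorem for barycentric martingales in proper CAT(0) spaces. On manifolds, \'Emery and Mokobodzki \cite{EM} relate the starting points of martingales to Jensen's inequality, and Kendall \cite{Kendall} studies uniqueness for a given terminal value. These results do not cover $\Pc$, which is infinite-dimensional and, for $d\ge2$, not CAT(0).

Wasserstein barycentres were introduced by Agueh and Carlier \cite{AC}, and their existence for general laws is proved in \cite{LL}. Bertucci \cite{Bertucci} proves a convergence theorem for horizontal martingales in Wasserstein space, which he defines without barycentres. The convergence statement in Proposition \ref{prop:lift} is a counterpart of his, and we use it only as a tool.

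The closest work is that of Cavagnari, Savar\'e and Sodini \cite{CSS}. They show that for $d\ge2$ every continuous geodesically convex functional is convex along all couplings. Such functionals are monotone in the convex order; see Di Marino, Farinelli and Naldi \cite{DFN}. This suggests that the convex order governs our question. It does not, however, produce a martingale with a prescribed limit, and Theorem \ref{thm:plane} shows that there are further obstructions to doing so. Our contribution is the exact attainment of the limit and the identification of those obstructions in the plane. We borrow from \cite{CSS} the idea of perturbing finite configurations to avoid collisions.

Other ingredients also have precedents. Approaching a constraint through its interior is the method of convex integration \cite{MS}. Convexity-gap estimates akin to Lemma \ref{lem:gap} are used in martingale transport; see \cite{BHP} and its references. We rely on the description of the convex order in \cite{Carlier,WZ}, and on the paving of De March and Touzi \cite{DMT}.

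\subsection*{Organisation of the paper}
Section \ref{sec:2} states the results we quote. Section \ref{sec:3} introduces the martingales, Sections \ref{sec:4} and \ref{sec:5} give the main theorems, and Section \ref{sec:6} records what remains open. The proofs are in the appendices.

\section{Deterministic optimal transport and the convex order}\label{sec:2}

For $\mu\in\Pc$ we write $m(\mu)$ for the mean, $\Cov(\mu)$ for the covariance matrix, and $\cM_2(\mu)=\int|x|^2\,\dd\mu$. The set of couplings of $\mu$ and $\rho$ is $\Gamma_{\mu,\rho}$. Their \emph{maximal covariance} is
\[
\MC(\mu,\rho)=\max_{\gamma\in\Gamma_{\mu,\rho}}\int x\cdot z\,\gamma(\dd x,\dd z)=\tfrac12\big(\cM_2(\mu)+\cM_2(\rho)-W_2^2(\mu,\rho)\big).
\]
We write $\nu\lcx\mu$ if $\int\varphi\,\dd\nu\le\int\varphi\,\dd\mu$ for all convex $\varphi:\R^d\to\R$. A \emph{martingale kernel} from $\nu$ to $\mu$ is a probability kernel $(P_x)$ with $\int P_x\,\nu(\dd x)=\mu$ and $m(P_x)=x$ for $\nu$-a.e.\ $x$.

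\begin{theorem}[\cite{Strassen}, \cite{Carlier}, \cite{WZ}]\label{thm:strassen}
For $\nu,\mu\in\Pc$ the following are equivalent: a) $\nu\lcx\mu$; b) there is a martingale kernel from $\nu$ to $\mu$; c) $\MC(\nu,\rho)\le\MC(\mu,\rho)$ for all $\rho\in\Pc$.
\end{theorem}

Using the kernel as a coupling gives
\begin{equation}\label{eq:deficit}
W_2^2(\nu,\mu)\le\cM_2(\mu)-\cM_2(\nu)\qquad\text{when }\nu\lcx\mu.
\end{equation}
The next theorem describes where a martingale kernel can send each point.

\begin{theorem}[\cite{DMT} Theorem 2.1]\label{thm:paving}
Let $\nu\lcx\mu$. There is a martingale kernel $\hat P$ from $\nu$ to $\mu$ with the following properties. Let $I(x)$ be the relative interior of the closed convex hull of $\supp\hat P_x$. Then $x\in I(x)$, the sets $I(x)$ partition $\R^d$, and $x\mapsto\overline{I(x)}$ is universally measurable into the Polish space of closed convex sets with the Wijsman topology. Every martingale kernel $P$ from $\nu$ to $\mu$ satisfies $P_x(\overline{I(x)})=1$ for $\nu$-a.e.\ $x$.
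\end{theorem}

We call the sets $I(x)$ the \emph{components} of $(\nu,\mu)$. The pair is \emph{full-dimensional and irreducible} if a single open component carries $\nu$.

\section{Wasserstein martingales}\label{sec:3}

As in \cite{PSY}, $\WL$ consists of the random elements $\xi$ of $\Pc$ on a probability space $(\Omega,\mathcal A,\PP)$ with $\E[\cM_2(\xi)]<\infty$. It carries the metric \eqref{eq:metric}.

\begin{definition}[Wasserstein martingale]
Let $\cG\subset\mathcal A$ be a $\sigma$-algebra. A \emph{conditional mean} of $\xi\in\WL$ given $\cG$ is a minimiser of $\dist(\xi,\cdot)$ among the $\cG$-measurable elements of $\WL$. A sequence $(\xi_n)_{n\ge0}\subset\WL$ adapted to a filtration $(\cF_n)$ is a \emph{Wasserstein martingale} if each $\xi_n$ is a conditional mean of $\xi_{n+1}$ given $\cF_n$.
\end{definition}

Our martingales will be assembled from random optimal maps that are the identity on average.

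\begin{definition}[Fair steps]
A \emph{fair step} is a jointly measurable random map $T:\R^d\to\R^d$ such that
\begin{itemize}
\item $T(x)\in\partial\varphi(x)$ for all $x$, for some random strongly convex function $\varphi$,
\item $|T-\id|$ is bounded by a constant, and $\E[T(x)]=x$ for all $x$.
\end{itemize}
A \emph{coin step} is a fair step $T=\id+\varepsilon\nabla\psi$, where $\varepsilon$ is a uniform random sign and the potential $\psi\in C_c^\infty(\R^d)$ is non-random with $\sup\|\nabla^2\psi\|_{\mathrm{op}}<1/2$.
\end{definition}

\begin{proposition}[Mean of a fair step]\label{prop:fair}
If $T$ is a fair step and $\nu\in\Pc$, then $\nu$ is the unique minimiser of $\zeta\mapsto\E[W_2^2(\zeta,T_\#\nu)]$.
\end{proposition}

The proof in Appendix \ref{app:fair} is the duality argument of \cite{AC}. We say that $(\xi_n)\subset\WL$ is \emph{made of} fair steps, or of coin steps, if $\xi_{n+1}=(T_{n+1})_\#\xi_n$ where $T_{n+1}$ is such a step conditionally on $\cF_n$. By the proposition, it is then a Wasserstein martingale whose conditional means are unique. Fair steps are injective with Lipschitz inverse, so they preserve non-atomicity and absolute continuity. For coin steps, $\xi_n$ is the unique geodesic midpoint of the two possible values of $\xi_{n+1}$.

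Conversely, every martingale moves by optimal maps.

\begin{proposition}[Lift and convergence]\label{prop:lift}
Let $(\xi_n)$ be a Wasserstein martingale with deterministic start $\xi_0=\nu$. There are adapted, jointly measurable optimal maps $T_n$ from $\xi_{n-1}$ to $\xi_n$ such that
\[
X_0=\id,\qquad X_n=T_n\circ\dots\circ T_1
\]
is a martingale in $L^2(\nu;\R^d)$. If $\sup_n\E[\cM_2(\xi_n)]<\infty$, then $X_n$ converges $\PP\otimes\nu$-a.e.\ and in $L^2(\PP\otimes\nu)$ to a limit $X_\infty$, and $\xi_n\to(X_\infty)_\#\nu$ almost surely and in $\WL$.
\end{proposition}

The proof is in Appendix \ref{app:lift}. Its main point is that transport out of a barycentre does not split mass, a property established for discrete measures in \cite{ABM}.

\subsubsection*{Example: A rotating triangle}
Let $\lambda=e^{2\pi i/3}$, and for $z\in\mathbb C$ let $\mu_z$ be uniform on $\{z,\lambda z,\lambda^2z\}$. Put $z_s=1-s+s\lambda$, so that $\mu_{z_0}=\mu_{z_1}$. The arguments of $z_{s-1/8}$ and $z_{s+1/8}$ differ by less than $\pi/3$. Matching corresponding vertices is therefore optimal, and $\mu_{z_s}$ is a midpoint of $\mu_{z_{s\pm1/8}}$. Let $s$ perform a simple random walk on $\{0,\frac18,\dots,1\}$, started at $\frac12$ and absorbed at the ends. Then $\mu_{z_s}$ is a non-constant martingale with a deterministic limit. The lift $X_\infty$ is random, but its two values differ only by a relabelling of the atoms.

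\section{Random limits}\label{sec:4}

\begin{definition}[Starting points]
For $\Q\in\Pcpc$, let $\cS(\Q)$ be the set of $\nu\in\Pc$ for which some filtered probability space carries a Wasserstein martingale that starts at $\nu$ and converges in $\WL$ to a limit with law $\Q$.
\end{definition}

We compare $\cS(\Q)$ with the following extension of the convex order.

\begin{definition}[Domination]
We write $\nu\preceq\Q$ if
\[
\MC(\nu,\rho)\le\int\MC(\theta,\rho)\,\Q(\dd\theta)\qquad\text{for all }\rho\in\Pc.
\]
We write $\nu\prec\Q$ if this holds for the dilation of $\nu$ about its mean by some factor greater than one.
\end{definition}

By Theorem \ref{thm:strassen}, $\nu\preceq\delta_\mu$ means $\nu\lcx\mu$. Let $V(\Q)$ be the range of the matrix $\int\Cov(\theta)\,\Q(\dd\theta)$. It is the smallest linear subspace such that $\Q$-a.e.\ $\theta$ lives on one of its translates.

\begin{theorem}[Strassen theorem for Wasserstein martingales]\label{thm:random}
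Let $\Q\in\Pcpc$.
\begin{enumerate}[label=(\alph*)]
\item Every $\nu\in\cS(\Q)$ satisfies $\nu\preceq\Q$.
\item If $\dim V(\Q)\le1$, then $\cS(\Q)$ consists of the barycentre of $\Q$ alone. Moreover, a martingale as in the definition of $\cS(\Q)$ is determined by its filtration and its limit.
\item If $\dim V(\Q)\ge2$, then every non-atomic, compactly supported $\nu\prec\Q$ belongs to $\cS(\Q)$, by a martingale made of fair steps. The $W_2$-closure of $\cS(\Q)$ is $\{\nu:\nu\preceq\Q\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:random}. The martingale in (c) is built in stages. Each stage first gathers the current measure into small clusters by randomised rounding. It then moves the clusters without collisions towards a random configuration close to a sample from $\Q$. The errors are controlled uniformly, so the new measure is again strictly dominated, now by an updated law. This allows the next stage to begin.

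\section{Deterministic limits}\label{sec:5}

\subsection{Open components}
When $\Q=\delta_\mu$, compact support is unnecessary, strict domination can be replaced by a condition on the components, and coin steps suffice.

\begin{theorem}[Martingales with a deterministic limit]\label{thm:det}
Let $d\ge2$, and let $\nu\lcx\mu$ in $\Pc$ with $\nu$ non-atomic. Suppose that for $\nu$-a.e.\ $x$ the component $I(x)$ is open or equal to $\{x\}$. Then there is a Wasserstein martingale made of coin steps with $\xi_0=\nu$ and $\xi_n\to\mu$ almost surely and in $\WL$.
\end{theorem}

A coin step is a diffeomorphism, so it cannot break a measure into clusters, and here every step must also preserve the mean exactly. The proof in Appendix \ref{app:det} therefore replaces rounding by an extremal argument for a lower semicontinuous value function.

\subsection{The planar case}
In the plane, the hypotheses of Theorem \ref{thm:det} are also necessary when the limit has a density.

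\begin{theorem}[Characterisation in the plane]\label{thm:plane}
Let $\nu,\mu\in\mathcal P_2(\R^2)$ with $\mu$ absolutely continuous. Then $\nu\in\cS(\delta_\mu)$ if and only if
\[
\nu\text{ is non-atomic},\qquad \nu\lcx\mu,\qquad \nu\big(\{x:\dim I(x)=1\}\big)=0.
\]
In that case the martingale can be made of coin steps.
\end{theorem}

The proof in Appendix \ref{app:plane} uses the fact that optimal maps cannot reorder particles confined to a segment.

\begin{corollary}[Gaussian examples]\label{cor:gauss}
a) For $d\ge2$ and $s>0$, every non-atomic $\nu\in\Pc$ starts a martingale made of coin steps with limit $\nu*N(0,sI)$. b) For positive definite $2\times2$ matrices $\Sigma_0,\Sigma_1$, we have $N(0,\Sigma_0)\in\cS(\delta_{N(0,\Sigma_1)})$ if and only if $\Sigma_1-\Sigma_0$ is zero or positive definite.
\end{corollary}

Indeed, a non-degenerate Gaussian kernel has full support, so the only component is the whole space. In b), the convex order forces $\Sigma_1-\Sigma_0\ge0$. If this matrix has rank one, every martingale kernel preserves the coordinate along its null direction, and the components are lines.

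\begin{remark}\label{rem:three}
In $\R^3$ the components no longer decide the question. Let $\mu=N(0,I)$ and $\nu_s=N(0,\mathrm{diag}(s,s,1))$ with $0\le s<1$. For each $s$ the components are the horizontal planes. If $s>0$, applying the planar steps to the first two coordinates gives $\nu_s\in\cS(\delta_\mu)$. If $s=0$, the map $X_\infty$ would preserve the third coordinate and send the vertical axis to a graph carrying $\mu$, which is impossible.
\end{remark}

\begin{remark}
The convergence in Theorem \ref{thm:det} cannot in general hold in mean relative entropy. If $\mu$ is log-concave, $\mathsf{KL}(\cdot\|\mu)$ is geodesically convex \cite[Section 9.4]{AGS}. Hence $\E[\mathsf{KL}(\xi_n\|\mu)]\ge\mathsf{KL}(\nu\|\mu)$ for all $n$.
\end{remark}

\section{Discussion}\label{sec:6}

Conditioning in $\WL$ retains the martingale convergence theorem. Outside the one-dimensional case, however, the tower property survives only as the inequality $\nu\preceq\Q$. This matters for estimators that are averaged in stages. In Theorem \ref{thm:det}, once $\dist(\xi_n,\mu)\le\epsilon$, every barycentre of $\xi_n$ lies within $2\epsilon$ of $\mu$. Averaging out the same $n$ coins one at a time returns exactly $\nu$.

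Some cases remain open. For random limits we do not decide membership of $\cS(\Q)$ when $\nu$ has atoms, has unbounded support, or is dominated but not strictly. For deterministic limits, Remark \ref{rem:three} shows that components of dimension between $2$ and $d-1$ need a finer criterion. Our constructions give no rate of convergence.

\appendix

\section{Wasserstein martingales (Section \ref{sec:3})}

\subsection{Proof of Proposition \ref{prop:fair} (Mean of a fair step)}\label{app:fair}

\begin{proof}
Normalise $\varphi(0)=0$. Then $\varphi(x)=\int_0^1T(sx)\cdot x\,\dd s$, so $\E[\varphi(x)]=|x|^2/2$. Put $\xi=T_\#\nu$. The bound on $T-\id$ makes all the integrals below finite. Young's inequality gives
\[
\MC(\zeta,\xi)\le\int\varphi\,\dd\zeta+\int\varphi^*\,\dd\xi,
\]
with equality for $\zeta=\nu$. Taking expectations,
\[
\E\big[W_2^2(\zeta,\xi)\big]\ge\E\Big[\cM_2(\xi)-2\int\varphi^*\,\dd\xi\Big]=\E\big[W_2^2(\nu,\xi)\big].
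\]
If equality holds, then almost surely an optimal plan from $\zeta$ to $\xi$ is concentrated on the graph of $\partial\varphi$. Since $\varphi$ is strongly convex, $\varphi^*$ is differentiable, and so $\zeta=(\nabla\varphi^*)_\#\xi=\nu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lift} (Lift and convergence)}\label{app:lift}

\begin{proof}
Fix $n$. Optimal plans can be selected measurably in their marginals \cite[Corollary 5.22]{Villani}. Take an $\cF_{n+1}$-measurable optimal plan from $\xi_n$ to $\xi_{n+1}$, and disintegrate it as $\xi_n(\dd x)\,k(\omega,x,\dd y)$.

Fix a coordinate $i$. Choose a measurable $Y(\omega,x,u,v)$ whose law, for $(u,v)$ uniform on $(0,1)^2$, is $k(\omega,x,\cdot)$. We take its $i$th coordinate $Y_i$ to be the quantile function of the $i$th marginal, evaluated at $u$. Work under $\PP(\dd\omega)\,\xi_n(\dd x)\,\dd u\,\dd v$, and let $Z$ be the conditional expectation of $Y$ given $\cF_n$ and $(x,u,v)$. The law $\zeta$ of $Z(\omega,\cdot)$ is an $\cF_n$-measurable element of $\WL$, and
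\[
\dist^2(\xi_{n+1},\zeta)\le\|Y-Z\|^2=\|Y-x\|^2-\|Z-x\|^2=\dist^2(\xi_{n+1},\xi_n)-\|Z-x\|^2.
\]
Since $\xi_n$ is a minimiser, $Z=x$. In particular, $Y_i\cdot(u-\frac12)$ has integral zero. For a non-decreasing function $q$ we have $\int_0^1q(u)(u-\frac12)\,\dd u\ge0$, with equality only if $q$ is constant. Hence the $i$th marginal of $k(\omega,x,\cdot)$ is almost everywhere a Dirac mass. As $i$ was arbitrary, the plan is induced by a map $T_{n+1}$. The identity $Z=x$ now says that
\begin{equation}\label{eq:orth}
\E\int\beta\,(T_{n+1}-\id)\,\dd\xi_n=0\quad\text{for all bounded $\cF_n\otimes\mathcal B(\R^d)$-measurable }\beta.
\end{equation}

Let $A\in\cF_n$ and let $B\subset\R^d$ be Borel. The random measure $\mathbf 1_A\,(X_n)_\#(\nu|_B)\le\xi_n$ has an $\cF_n\otimes\mathcal B(\R^d)$-measurable density $\beta$ with respect to $\xi_n$. With this $\beta$, \eqref{eq:orth} gives $\E[\mathbf 1_A\int_B(X_{n+1}-X_n)\,\dd\nu]=0$. Thus $(X_n)$ is a martingale, both in $L^2(\nu;\R^d)$ and on $(\Omega\times\R^d,\PP\otimes\nu)$. We have $\|X_n\|^2_{L^2(\nu)}=\cM_2(\xi_n)$, and $f\mapsto f_\#\nu$ is $1$-Lipschitz. The remaining claims follow from the martingale convergence theorem in these two settings.
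\end{proof}

\section{Random limits (Section \ref{sec:4})}\label{app:random}

We write
\[
m(\Q)=\int m\,\dd\Q,\qquad\cE_2(\Q)=\int\cM_2\,\dd\Q,\qquad\ell(\zeta,\Q)=\int W_2^2(\zeta,\theta)\,\Q(\dd\theta).
\]
For a fixed reference measure $\nu\in\Pc$, let $\|\cdot\|$ be the norm of $L^2(\nu;\R^d)$, and put
\[
K_\Q=\{f\in L^2(\nu;\R^d):f_\#\nu\preceq\Q\}.
\]
A function is \emph{centred} if its $\nu$-integral is zero. Given $g_1,\dots,g_J$ and a probability vector $w$, we write $g_w=\sum_jw_jg_j$ and $\bar g=J^{-1}\sum_jg_j$.

\subsection{Dominated maps}

\begin{lemma}\label{lem:K}
The sets $K_\Q$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $f_j\in K_{\Q_j}$, then $f_w\in K_{\sum_jw_j\Q_j}$. If $G$ is a random element of $L^2(\nu;\R^d)$ and $G_\#\nu$ has law $\Q$, then $\E[G]\in K_\Q$.
\item Let $(\chi_i)$ be a finite measurable partition of unity with $\int\chi_i\,\dd\nu>0$. The operator $Af=\sum_i\chi_i\int\chi_if\,\dd\nu/\int\chi_i\,\dd\nu$ maps $K_\Q$ into itself.
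\item If $f\in K_\Q$, then $f-m(\Q)$ is centred and $V(\Q)$-valued, and $\|f\|^2\le\cE_2(\Q)$.
\item There is $r=r(\Q)>0$ such that $m(\Q)+p\in K_\Q$ for every centred $V(\Q)$-valued $p$ with $\|p\|_\infty\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By gluing,
\begin{equation}\label{eq:glue}
\MC(f_\#\nu,\rho)=\max_{\gamma\in\Gamma_{\nu,\rho}}\int f(x)\cdot z\,\gamma(\dd x,\dd z).
\end{equation}
This is a convex continuous function of $f$, so (i) follows from Jensen's inequality.

For (ii), given $\gamma$, let $\rho_i$ be the second marginal of $\chi_i(x)\gamma(\dd x,\dd z)$. The measure $\gamma'=\sum_i(\chi_i\nu)\otimes\rho_i/\int\chi_i\,\dd\nu$ lies in $\Gamma_{\nu,\rho}$, and $\int Af\cdot z\,\dd\gamma=\int f\cdot z\,\dd\gamma'$.

For (iii), testing with Dirac masses $\rho$ gives the mean. Next let $\rho$ be the law of the projection of $f-m(\Q)$ on $V(\Q)^\perp$. Then $\MC(\theta,\rho)=0$ for $\Q$-a.e.\ $\theta$, while $\MC(f_\#\nu,\rho)\ge\cM_2(\rho)$. So $\rho=\delta_0$. Finally, the choice $\rho=f_\#\nu$ gives $\|f\|^2\le\|f\|\,\cE_2(\Q)^{1/2}$.

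For (iv), we may assume $V(\Q)\ne\{0\}$. With the convention $0/0=0$, put
\[
s_\theta(y)=\int\frac{y-y'}{|y-y'|}\,\theta(\dd y'),\qquad
B_\theta=\int y\,s_\theta(y)^\top\theta(\dd y)=\frac12\iint\frac{(y-y')(y-y')^\top}{|y-y'|}\,\theta(\dd y)\theta(\dd y').
\]
Then $|s_\theta|\le1$ and $\int s_\theta\,\dd\theta=0$. The matrix $B_\theta$ is positive semidefinite with the same kernel as $\Cov(\theta)$, so $B=\int B_\theta\,\Q(\dd\theta)$ has range $V(\Q)$. Let $r$ be the least positive eigenvalue of $B$. Inverting $B$ on $V(\Q)$, we obtain a centred function $b=B^{-1}p$ with $|b|\le1$. For $\gamma\in\Gamma_{\nu,\rho}$, the measure
\[
\big(1+s_\theta(y)\cdot b(x)\big)\,\theta(\dd y)\,\gamma(\dd x,\dd z)
\]
is non-negative with marginals $\theta$ and $\gamma$. Hence $\MC(\theta,\rho)\ge\int(m(\theta)+B_\theta b(x))\cdot z\,\dd\gamma$. Integrate in $\theta$ and use \eqref{eq:glue}.
\end{proof}

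The next lemma writes a dominated map, up to a uniformly small error, as an average of maps whose laws approximate samples from $\Q$.

\begin{lemma}[Splitting]\label{lem:split}
Let $\nu$ be non-atomic with compact support $S$, let $f\in K_\Q$ be continuous on $S$, and let $\delta>0$. There are $J=2^k$, laws $\Q_1,\dots,\Q_J$ with average $\Q$, and maps $g_j\in K_{\Q_j}$, continuous on $S$, such that
\[
\sup_S|\bar g-f|\le\delta,\qquad\frac1J\sum_j\ell\big((g_j)_\#\nu,\Q_j\big)\le\delta.
\]
\end{lemma}

\begin{proof}
Up to a null set, partition $S$ into finitely many cells of positive mass on which $f$ oscillates by at most $\delta/4$. Let $H_0$ be the finite-dimensional space of maps constant on cells. Since $\nu$ is non-atomic, there is a function $\upsilon:S\to[0,1)$ that is uniformly distributed conditionally on each cell. Consider random elements $G$ of $L^2(\nu;\R^d)$ such that $G_\#\nu$ has law $\Q$ and $\E[G]\in H_0$. Their expectations form a set $H_1\subset H_0$, which is convex because we may take mixtures.

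Fix $z\in H_0$. Select optimal plans $\gamma_\theta$ from $z_\#\nu$ to $\theta$, measurably in $\theta$. Choose a measurable $F$ such that $F(\theta,y,\cdot)$ sends the uniform law on $[0,1)$ to the conditional law of $\gamma_\theta$ given the first coordinate $y$. For independent $\theta\sim\Q$ and uniform $U$, put
\[
G(x)=F\big(\theta,z(x),\upsilon(x)+U\bmod1\big).
\]
Then $(z,G)_\#\nu=\gamma_\theta$, and $\E[G(x)]$ depends only on $z(x)$. So $\E[G]\in H_1$, and
\[
\langle\E[G],z\rangle=\int\MC(\theta,z_\#\nu)\,\Q(\dd\theta)\ge\MC(f_\#\nu,z_\#\nu)\ge\langle f,z\rangle.
\]
By separation, the orthogonal projection of $f$ on $H_0$ lies in the closure of $H_1$. As $H_0$ is finite-dimensional, we obtain $G$ with $G_\#\nu\sim\Q$ and $\|\E[G]-f\|_\infty\le\delta/2$.

Realise this $G$ on the probability space $[0,1)$. Let $g_j^0$ be its average over the $j$th dyadic interval of length $2^{-k}$, and let $\Q_j$ be the conditional law of $G_\#\nu$ on that interval. Then $g_j^0\in K_{\Q_j}$ by Lemma \ref{lem:K}(i). The dyadic averages converge to $G$ in $L^2$, so $J^{-1}\sum_j\ell((g_j^0)_\#\nu,\Q_j)<\delta$ for large $k$.

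Finally put $g_j=Ag_j^0$, where $A$ comes from a continuous partition of unity on $S$ as in Lemma \ref{lem:K}(ii). The operator $A$ is a contraction in $L^2$ and in $L^\infty$. As the mesh tends to zero, it converges to the identity uniformly on each continuous function, and hence strongly in $L^2$. Both inequalities therefore hold for a fine enough partition.
\end{proof}

\subsection{Moving finitely many clusters}

The following lemma is the source of the restriction to dimensions at least two. For configurations $y^1,\dots,y^J\in(\R^d)^N$ we write $y^w=\sum_jw_jy^j$.

\begin{lemma}[Walks without collisions]\label{lem:walk}
Let $d\ge2$ and $J=2^k$. Let $c_1,\dots,c_N$ be distinct points with masses $a_i>0$, and let $y^1,\dots,y^J$ have average $(c_1,\dots,c_N)$. After an arbitrarily small perturbation of the $y^j$, which preserves their average and each sum $\sum_ia_iy_i^j$, the following holds for all small $\sigma>0$.

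There are a martingale $(w_n)$ of probability vectors and coin steps $(T_n)$, driven by the same coins. The martingale starts at the uniform vector and is almost surely absorbed at a vertex of the simplex. For each $i$, the step $T_{n+1}$ translates the ball $B(y_i^{w_n},\sigma)$ onto $B(y_i^{w_{n+1}},\sigma)$. Its potential is supported in $\bigcup_iB(y_i^{w_n},2\sigma)$.
\end{lemma}

\begin{proof}
Arrange $1,\dots,J$ as the leaves of a binary tree, and attach to each node the uniform probability vector on the leaves below it. If a node has configuration $y$, its children have configurations $y\pm v$ for some $v$. We perturb these increments, working down from the root.

Suppose the points of $y$ are distinct. For $i\ne l$, the condition $v_i-v_l\in\R(y_i-y_l)$ defines a proper subspace, because $d\ge2$. Perturb $v$ to avoid all these subspaces. Then add a common vector to all the $v_i$ to restore $\sum_ia_iv_i$. Now $y+sv$ has distinct points for every real $s$, and we continue with the children. At the end we have finitely many compact segments, each joining two siblings and having their parent as midpoint. For small $\sigma$, the points of every configuration on these segments are more than $4\sigma$ apart.

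Divide each corresponding segment of probability vectors into $2M$ equal parts. Let $w_n$ start at the root and perform a simple random walk on its segment until it reaches a child. It then continues on the segment centred at that child, and so on until it reaches a leaf, where it stops. Fix $\chi\in C_c^\infty(B(0,2))$ with $\chi=1$ on $B(0,1)$. A step $y\to y\pm v/M$ is realised by the potential
\[
\psi(x)=\frac1M\sum_i\chi\Big(\frac{x-y_i}\sigma\Big)\,v_i\cdot(x-y_i),
\]
whose Hessian has norm less than $1/2$ when $M$ is large. After absorption we take $\psi=0$.
\end{proof}

Since $(w_n)$ is a bounded martingale, it is absorbed at each vertex with probability $1/J$.

\subsection{One stage of the construction}

Call a pair $(\nu,\Q)$ \emph{admissible} if $\nu$ is non-atomic and compactly supported, $\nu\prec\Q$, and $\dim V(\Q)\ge2$.

\begin{lemma}\label{lem:stage}
Let $(\nu,\Q)$ be admissible and let $\epsilon>0$. There are $L\ge0$, successive fair steps $T_0,\dots,T_L$ driven by one uniform variable and $L$ coins, and a law $\Q'$ depending only on the coins, with the following properties. Put $\nu'=(T_L\circ\dots\circ T_0)_\#\nu$. Almost surely $(\nu',\Q')$ is admissible and $V(\Q')=V(\Q)$. Moreover,
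\[
\E[\Q']=\Q,\qquad\E[\ell(\nu',\Q')]\le\epsilon.
\]
\end{lemma}

\begin{proof}
Translate so that $m(\Q)=0$, and write $V=V(\Q)$, $r=r(\Q)$ and $S=\supp\nu\subset V$. The set $K_\Q$ is convex and contains $0$ and a multiple $\lambda\,\id$ with $\lambda>1$. So $\id/(1-t)\in K_\Q$ for all small $t>0$. Fix such a $t$, and fix $\delta>0$ with $8\delta<tr$. Apply Lemma \ref{lem:split} to $f=\id/(1-t)$, and put
\[
u_j=(1-t)\big(g_j-m(\Q_j)\big),\qquad\Q^w=(1-t)\sum_jw_j\Q_j+t\Q.
\]
Since $\Q_j\le J\Q$ and $\Q^w\ge t\Q$, we have $V(\Q_j)\subset V=V(\Q^w)$. The maps $u_j$ are continuous, centred and $V$-valued, and $\sup_S|\bar u-\id|\le\delta$. By Lemma \ref{lem:K}(i) and (iv),
\begin{equation}\label{eq:room}
m(\Q^w)+u_w+p=(1-t)g_w+p\in K_{\Q^w}\quad\text{for centred $V$-valued $p$ with }\|p\|_\infty\le tr.
\end{equation}

\emph{Rounding.} Work in orthonormal coordinates on $V$, and extend all steps by the identity on $V^\perp$. For $U$ uniform on $[0,1)$, define $R(x)=h\lfloor x/h+U\rfloor$ coordinatewise. Each coordinate of $R$ is a non-decreasing function of the same coordinate of $x$. Also $\E[R(x)]=x$ and $|R(x)-x|\le h\sqrt d$. Therefore
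\[
T_0=(1-\alpha)R+\alpha\,\id
\]
is a fair step for each $\alpha\in(0,1)$.

Let $c_1,\dots,c_N$ be the points of the lattice of mesh $h$ in $V$ within $h\sqrt d$ of $S$. Let $s_i\in S$ be nearest to $c_i$, and put
\[
y_i^j=c_i+u_j(s_i)-\bar u(s_i).
\]
These configurations do not depend on $U$, and their average is $(c_i)$. For small $h$, uniform continuity gives $|y_i^j-u_j(x)|\le2\delta$ whenever $x\in S$ and $R(x)=c_i$. Apply Lemma \ref{lem:walk} in $V$, with equal masses and a perturbation of size at most $\delta$. Then choose $\alpha$ with $\alpha h\sqrt d<\min(\sigma,\delta)$.

\emph{Moving.} Follow $T_0$ by the coin steps $T_1,\dots,T_L$ of Lemma \ref{lem:walk}, and put $Y_n=T_n\circ\dots\circ T_0$. If $x\in S$ and $R(x)=c_i$, then $T_0(x)\in B(c_i,\sigma)$. Hence
\[
Y_n(x)=y_i^{w_n}+\alpha(x-c_i),\qquad\text{and so}\qquad\sup_S|Y_n-u_{w_n}|\le4\delta.
\]
To correct the means, let $b_{-1}=0$ and $b_n=m(\Q^{w_n})-\int Y_n\,\dd\nu$. This is a bounded martingale in $\R^d$. We replace each $T_n$ by $x\mapsto T_n(x-b_{n-1})+b_n$, which is again conditionally a fair step. With $\Q'=\Q^{w_L}$, the composition of the new steps is
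\[
X=Y_L+b_L=m(\Q')+u_{w_L}+p,
\]
where $p$ is centred and $V$-valued, and $\|p\|_\infty\le8\delta<tr$. The map $X$ is injective and bounded on $S$. By \eqref{eq:room}, $X+s(X-m(\Q'))\in K_{\Q'}$ for small $s>0$. Thus $(X_\#\nu,\Q')$ is admissible. Since $\E[w_L]$ is uniform, $\E[\Q']=\Q$.

\emph{The error.} If $w_L$ is the $j$th vertex, then $X-g_j=p-tg_j$. Since $\|X\|^2\le\cE_2(\Q')$, this gives
\[
\ell(\nu',\Q')\le2\ell\big((g_j)_\#\nu,\Q_j\big)+2\big(t\|g_j\|+8\delta\big)^2+2t\big(\cE_2(\Q')+\cE_2(\Q)\big).
\]
Each vertex has probability at most $1/J$, and $J^{-1}\sum_j\|g_j\|^2\le\cE_2(\Q)$. In all cases $\ell(\nu',\Q')\le4\cE_2(\Q')\le4J\cE_2(\Q)$. Therefore
\[
\E[\ell(\nu',\Q')]\le2\delta+256\delta^2+4(t^2+t)\cE_2(\Q)+4J\cE_2(\Q)\,\PP(w_L\text{ is not a vertex}).
\]
This is at most $\epsilon$ if $t$ and $\delta$ were chosen small and $L$ is then chosen large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random} (Strassen theorem for Wasserstein martingales)}

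\begin{proof}
(a) By Proposition \ref{prop:lift}, $(X_\infty)_\#\nu$ has law $\Q$ and $\E[X_\infty]=\id$. Apply Lemma \ref{lem:K}(i).

(b) Let $V(\Q)\subset\R e$ with $|e|=1$. The map $X_\infty-\int X_\infty\,\dd\nu$ is $\R e$-valued, and this property passes to $X_n=\E[X_\infty\mid\cF_n]$. So each $\xi_n$ lives on a line parallel to $e$. Let $q_n:(0,1)\to\R^d$ be its quantile parametrisation along that line, for $0\le n\le\infty$. Optimal maps are monotone, so off a $\nu$-null set $e\cdot X_n$ is a non-decreasing function of $e\cdot x$. The same holds for the limit $X_\infty$. Hence $q_n=X_n\circ q_0$, and
\[
q_n=\E[q_\infty\mid\cF_n],\qquad q_0=\E[q_\infty].
\]
This determines the martingale, and shows that $\cS(\Q)$ has at most one element. A barycentre $\nu$ of $\Q$ exists by \cite{LL}. It starts the martingale $\nu,\xi,\xi,\dots$ with $\xi\sim\Q$.

(c) Let $(\nu,\Q)$ be admissible. We apply Lemma \ref{lem:stage} repeatedly, using fresh randomness and $\epsilon=1/k$ at the $k$th stage.

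The stages can be chosen measurably. The space $V$ never changes. A stage is specified by $h$, $\alpha$, $L$, one potential for each history of coins, and one law for each outcome. These data range over a standard Borel space. Admissibility is a Borel condition: non-atomicity, compact support and $\dim V(\Q)$ are Borel, and $\prec$ is a countable union of closed relations. The conclusions of Lemma \ref{lem:stage} are conditions on integrals of Borel functions, so they define a Borel relation between pairs and data. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, a Borel relation has a universally measurable selection on its domain. At each stage we use a Borel version of this selection for the law of the current pair.

We obtain a sequence $(\xi_n)$ made of fair steps. Let $\tau_k\ge k$ be the time at which stage $k$ ends, and let $\Q^{(k)}$ be the law it produces. Then $\E[\Q^{(k)}]=\Q$. A fair step does not decrease the conditional expectation of $\cM_2$, and the length of each stage is known at its start. Together with Lemma \ref{lem:K}(iii), this gives
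\[
\E[\cM_2(\xi_n)]\le\E[\cM_2(\xi_{\tau_{n+1}})]\le\E\big[\cE_2(\Q^{(n+1)})\big]=\cE_2(\Q).
\]
By Propositions \ref{prop:fair} and \ref{prop:lift}, $(\xi_n)$ is a Wasserstein martingale, and it converges almost surely and in $\WL$ to some $\xi_\infty$. Given the first $k$ stages, draw $\theta_k$ from $\Q^{(k)}$. Then $\theta_k$ has law $\Q$, and $\E[W_2^2(\xi_{\tau_k},\theta_k)]\le1/k$. Since $\xi_{\tau_k}\to\xi_\infty$ almost surely, $\xi_\infty$ has law $\Q$.

It remains to identify the closure. The set $\{\nu:\nu\preceq\Q\}$ is closed because $\MC$ is continuous. Let $\nu_0\preceq\Q$. Take as reference measure the uniform law $\nu$ on the unit ball of $V(\Q)$, and write $\nu_0=f_\#\nu$. By Lemma \ref{lem:K}(ii), $f$ is an $L^2$ limit of finitely valued maps $f_0\in K_\Q$. Put
\[
F=(1-t)f_0+t\big(m(\Q)+\tfrac r2\,\id\big).
\]
Then $F_\#\nu$ is non-atomic and compactly supported. Also $F+p\in K_\Q$ for every centred $V(\Q)$-valued $p$ with $\|p\|_\infty\le tr/2$, so $F_\#\nu\prec\Q$. Hence $F_\#\nu\in\cS(\Q)$. Let $t\to0$ and then $f_0\to f$.
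\end{proof}

\section{Deterministic limits (Section \ref{sec:5})}

\subsection{Proof of Theorem \ref{thm:det} (Martingales with a deterministic limit)}\label{app:det}

We first work inside one component. Fix $d\ge2$, an open convex set $D\subset\R^d$, and $\mu\in\Pc$ with $\mu(\overline D)=1$. For convex, Lipschitz $\varphi\in C^1(\R^d)$ and compact $C$, put
\[
\Delta_\nu(\varphi)=\int\varphi\,\dd(\mu-\nu),\qquad\osc_C\nabla\varphi=\sup_{x,y\in C}|\nabla\varphi(x)-\nabla\varphi(y)|.
\]
We say that $\nu\in\Pc$ \emph{has a gap} if $\nu(D)=1$ and, for each compact convex $C\subset D$, there is $c(\nu,C)>0$ such that
\[
\Delta_\nu(\varphi)\ge c(\nu,C)\,\osc_C\nabla\varphi\qquad\text{for all such }\varphi.
\]
This implies $\nu\lcx\mu$, and in particular $m(\nu)=m(\mu)$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}[label=(\roman*)]
\item Let $\nu$ have a gap, and let $C\subset D$ be compact and convex. If $\nu'$ agrees with $\nu$ off $C$, has the same mean, and satisfies $W_1(\nu,\nu')\le c(\nu,C)/2$, then $\Delta_{\nu'}\ge\Delta_\nu/2$. So $\nu'$ has a gap.
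\item Let $\nu(D)=1$. Suppose some martingale kernel $P$ from $\nu$ to $\mu$ satisfies $\overline{\conv}\supp P_x=\overline D$ for $\nu$-a.e.\ $x$. Then $\nu$ has a gap.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After subtracting a linear function, $\varphi$ is Lipschitz on $C$ with constant $\osc_C\nabla\varphi$. Extend it from $C$ with the same constant. This gives $|\int\varphi\,\dd(\nu'-\nu)|\le W_1(\nu,\nu')\osc_C\nabla\varphi\le\Delta_\nu(\varphi)/2$.

(ii) Otherwise there are $C$ and $\varphi_k$ with $\osc_C\nabla\varphi_k=1$ and $\Delta_\nu(\varphi_k)\to0$. Put $\varphi_k^x(y)=\varphi_k(y)-\varphi_k(x)-\nabla\varphi_k(x)\cdot(y-x)\ge0$. Then
\[
\Delta_\nu(\varphi_k)=\iint\varphi_k^x(y)\,P_x(\dd y)\,\nu(\dd x).
\]
Passing to subsequences, we find $x$ with $\overline{\conv}\supp P_x=\overline D$ and $\varphi_k^x\to0$ $P_x$-a.e. The set on which $\varphi_k^x\to0$ is convex and has full $P_x$-measure. Its closure contains $\overline D$, so the set itself contains $D$. Pointwise convergence of differentiable convex functions to zero on $D$ implies locally uniform convergence of their gradients to zero. This contradicts $\osc_C\nabla\varphi_k^x=1$.
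\end{proof}

For $\psi\in C_c^\infty(D)$ put $L_\nu\psi=\int\nabla\psi\,\dd\nu$. Let $\cU$ be the set of measures $\nu$ that have a gap and for which $L_\nu$ is onto $\R^d$. Surjectivity will let us correct means. A \emph{move} from $\nu$ is a coin step with potential $\psi\in C_c^\infty(D)$ whose two outcomes $\nu_\pm=(\id\pm\nabla\psi)_\#\nu$ both lie in $\cU$. The maps $\id\pm\nabla\psi$ are diffeomorphisms that fix every point outside $\supp\psi$. They therefore preserve every set containing $\supp\psi$.

\begin{lemma}\label{lem:enter}
Every non-atomic measure $\nu$ with a gap admits a move.
\end{lemma}

\begin{proof}
Take $d+1$ potentials in $C_c^\infty(D)$ with disjoint supports and with gradients non-zero in $L^2(\nu)$. Some non-trivial combination $\psi$ has $L_\nu\psi=0$. After scaling $\psi$ down, both outcomes have a gap by Lemma \ref{lem:gap}(i). If $L_\nu$ is onto, then so are $L_{\nu_\pm}$ when $\psi$ is small enough.

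Otherwise $\partial_e\nu=0$ in $D$, in the sense of distributions, for some $e\ne0$. Suppose that also $\partial_{e'}\nu_+=0$ in $D$ for some $e'\ne0$. Then $\nu_+-\nu$ has compact support in $D$ and is annihilated by $\partial_e\partial_{e'}$. Taking Fourier transforms gives $\nu_+=\nu$. But $\id+\nabla\psi$ is optimal, so $W_2(\nu,\nu_+)=\|\nabla\psi\|_{L^2(\nu)}>0$. Hence $L_{\nu_+}$ is onto, and the same argument applies to $\nu_-$.
\end{proof}

On $\cU$ define
\[
\Psi_0=\cM_2,\qquad\Psi_{n+1}(\nu)=\sup_{\text{moves from }\nu}\tfrac12\big(\Psi_n(\nu_+)+\Psi_n(\nu_-)\big),\qquad\Psi=\sup_n\Psi_n.
\]
Thus $\Psi(\nu)$ is the supremum of the expected second moment after finitely many moves. Since $\psi=0$ gives a move, $\Psi_n$ increases with $n$. We have $\Psi\le\cM_2(\mu)$, and
\begin{equation}\label{eq:concave}
\Psi(\nu)\ge\tfrac12\big(\Psi(\nu_+)+\Psi(\nu_-)\big)\qquad\text{for every move from }\nu\in\cU.
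\end{equation}
We say that $\nu_k\to\nu$ \emph{locally} if $W_2(\nu_k,\nu)\to0$, all these measures have the same mean, and they agree outside one compact subset of $D$.

\begin{lemma}\label{lem:lsc}
If $\nu_k\to\nu\in\cU$ locally, then $\nu_k\in\cU$ for large $k$, and $\liminf_k\Psi(\nu_k)\ge\Psi(\nu)$.
\end{lemma}

\begin{proof}
Choose $\psi_1,\dots,\psi_d$ such that the vectors $L_\nu\psi_i$ form a basis. For large $k$ the vectors $L_{\nu_k}\psi_i$ form a basis too. With Lemma \ref{lem:gap}(i), this proves the first claim.

It suffices to prove the second claim for each $\Psi_n$, which we do by induction. It is clear for $n=0$. Let $\psi$ define a move from $\nu$. Then $L_\nu\psi=0$, so $L_{\nu_k}\psi\to0$. Hence there are potentials $\psi^k=\psi+\sum_i\lambda_{k,i}\psi_i$ with $\lambda_{k,i}\to0$ and $L_{\nu_k}\psi^k=0$. The outcomes $(\id\pm\nabla\psi^k)_\#\nu_k$ converge locally to $\nu_\pm$. So $\psi^k$ defines a move from $\nu_k$ for large $k$. The induction hypothesis gives $\liminf_k\Psi_{n+1}(\nu_k)\ge\frac12(\Psi_n(\nu_+)+\Psi_n(\nu_-))$. Take the supremum over $\psi$.
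\end{proof}

\begin{proposition}\label{prop:value}
Every non-atomic $\nu\in\cU$ satisfies $\Psi(\nu)=\cM_2(\mu)$.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$.

\emph{Step 1: Target maps.} Let $P$ be a martingale kernel from $\nu$ to $\mu$. Choose a non-empty compact set $E\subset D$ with $E=\supp(\nu|_E)$ and
\[
\int_E\cM_2(P_x)\,\nu(\dd x)>\cM_2(\mu)-\epsilon.
\]
Let $\nu_E$ be the normalised restriction of $\nu$ to $E$, and let $\mu_E=\int P_x\,\nu_E(\dd x)$. Apply Lemma \ref{lem:split} to $\nu_E$, with $\Q=\delta_{\mu_E}$ and $f=\id$, and extend the maps $g_j$ by the identity off $E$. By Theorem \ref{thm:strassen}, $(g_j)_\#\nu_E\lcx\mu_E$. Hence $(g_j)_\#\nu\lcx\mu$, and $g_j(E)$ is a compact subset of $\overline D$.

For $t\in(0,1)$, put
\[
v_j=(1-t)(g_j-\bar g),\qquad u=\id+\tfrac{1-t}t(\id-\bar g),\qquad\text{so that}\qquad\id+v_w=(1-t)g_w+tu.
\]
The $v_j$ are centred, vanish off $E$, and sum to zero. The map $u-\id$ is centred, vanishes off $E$, and is bounded by $\delta/t$. Choose $t$ small, and then $\delta$ much smaller. Then $u(E)\subset D$, and $\Delta_{u_\#\nu}\ge\Delta_\nu/2$ by Lemma \ref{lem:gap}(i). Consequently each $(\id+v_j)(E)$ is a compact subset of $D$, and convexity of the test functions gives
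\begin{equation}\label{eq:unifgap}
\Delta_{(\id+v_w)_\#\nu}\ge\tfrac t2\,\Delta_\nu\qquad\text{for every probability vector }w.
\end{equation}
We also have $\|\id+v_j-g_j\|=t\|u-g_j\|\le2t\cM_2(\mu)^{1/2}$, with norms in $L^2(\nu)$. By the second inequality of Lemma \ref{lem:split} and the choice of $E$, we may therefore arrange that
\begin{equation}\label{eq:gain}
\frac1J\sum_j\|\id+v_j\|^2\ge\cM_2(\mu)-2\epsilon.
\end{equation}
Let $C_0\subset D$ be the convex hull of $E$ and the sets $(\id+v_j)(E)$. Choose an open convex set $O\supset C_0$, and a compact convex set $C\subset D$ that contains $\overline O$ in its interior.

\emph{Step 2: Reduction to finitely many atoms.} Let $q_1,q_2,\dots$ be the finitely many closed cubes of the grid $h\Z^d$ that meet $O$. For small $h$, their union $R$ lies in $C$. Write $\nu|_R=\sum_i\nu_i$ with $\nu_i$ carried by $q_i$. Let $\cK$ be the set of measures
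\[
\nu|_{R^c}+\sum_i\nu_i'
\]
with mean $m(\nu)$, where each $\nu_i'\ge0$ is carried by $q_i$ and has the same mass as $\nu_i$. This set contains $\nu$ and is compact for local convergence. Each member can be coupled with $\nu$ so that no point moves by more than $h\sqrt d$. By Lemma \ref{lem:lsc}, $\cK\subset\cU$ for small $h$, and the minimisers of $\Psi$ on $\cK$ form a non-empty compact set. Let $\nu^*$ be a minimiser with the largest second moment. Then $\Psi(\nu)\ge\Psi(\nu^*)$.

We claim that $\nu^*|_O$ has finite support. The relatively open faces of the grid partition $\R^d$, and only finitely many meet $O$. If the claim fails, one of these faces,
\[
F=\prod_{l\in\Lambda}(p_l,p_l+h)\times\prod_{l\notin\Lambda}\{p_l\},
\]
contains infinitely many points of the support of $\nu^*|_F$. Fix $\chi\in C_c^\infty(-h,h)$ equal to $1$ near $0$, and consider the potentials
\[
\psi(x)=\psi_0\big((x_l)_{l\in\Lambda}\big)\prod_{l\notin\Lambda}\chi(x_l-p_l),\qquad\psi_0\in C_c^\infty(F).
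\]
They are supported in $R$, since every cube containing $F$ meets $O$. For every $l$, the derivative $\partial_l\psi$ vanishes near the hyperplanes $\{x_l\in h\Z\}$. Hence, after scaling $\psi$ down, the maps $\id\pm\nabla\psi$ send every closed cube into itself.

Combining $d+1$ functions $\psi_0$ with disjoint supports, we find such a $\psi$ with $L_{\nu^*}\psi=0$ and $\nabla\psi\ne0$ in $L^2(\nu^*)$. Both outcomes $\nu^*_\pm$ lie in $\cK$. By \eqref{eq:concave}, both minimise $\Psi$ on $\cK$. But
\[
\tfrac12\big(\cM_2(\nu^*_+)+\cM_2(\nu^*_-)\big)=\cM_2(\nu^*)+\|\nabla\psi\|^2_{L^2(\nu^*)}>\cM_2(\nu^*),
\]
which contradicts the choice of $\nu^*$. Thus $\nu^*|_O=\sum_{i=1}^Na_i\delta_{c_i}$, with distinct $c_i$ and $a_i>0$. For small $h$ we have $N\ge1$, because $\nu(E)>0$.

\emph{Step 3: Moving the atoms.} Let $(x,x^*)$ be a coupling of $\nu$ and $\nu^*$ with $|x-x^*|\le h\sqrt d$. Put
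\[
v_j^*(x^*)=\E[v_j(x)\mid x^*],\qquad y_i^j=c_i+v_j^*(c_i),\qquad\nu^w=\nu^*|_{O^c}+\sum_ia_i\delta_{y_i^w}.
\]
If $x^*$ is further than $h\sqrt d$ from $E$, then $v_j^*(x^*)=0$. Otherwise $x^*+v_j(x)$ lies within $h\sqrt d$ of the convex set $C_0$, and hence so does $x^*+v_j^*(x^*)$. For small $h$, therefore, all $y_i^j$ lie in $O$, and $\nu^w$ is the law of $x^*+v_w^*(x^*)$. The configurations $y^j$ have average $(c_i)$. The measures $\nu^w$ and $(\id+v_w)_\#\nu$ have the same mean and agree off $C$.

Conditional expectation is the best $L^2$ approximation. So for every bounded Lipschitz map $\tilde v$,
\[
\|v_j(x)-v_j^*(x^*)\|_{L^2}\le\|v_j(x)-\tilde v(x^*)\|_{L^2}\le\|v_j-\tilde v\|_{L^2(\nu)}+h\sqrt d\,\mathrm{Lip}(\tilde v).
\]
It follows that $\sup_wW_2(\nu^w,(\id+v_w)_\#\nu)\to0$ as $h\to0$.

Fix $h$ small, and perturb the $y^j$ slightly as in Lemma \ref{lem:walk}. This preserves the means and keeps the points in $O$. By \eqref{eq:unifgap} and Lemma \ref{lem:gap}(i), every $\nu^w$ has a gap. It also has an isolated atom in $O$, so $L_{\nu^w}$ is onto and $\nu^w\in\cU$. For small $\sigma$, the potentials of Lemma \ref{lem:walk} are supported in $O$. They therefore define moves from $\nu^{w_n}$ to $\nu^{w_{n+1}}$, starting at $\nu^{w_0}=\nu^*$. The walk is absorbed at a uniformly distributed vertex, so \eqref{eq:gain} gives
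\[
\Psi(\nu)\ge\Psi(\nu^*)\ge\lim_{n\to\infty}\E\big[\cM_2(\nu^{w_n})\big]\ge\cM_2(\mu)-3\epsilon.
\]
As $\epsilon$ was arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $D_1,D_2,\dots$ be the open components with $p_i=\nu(D_i)>0$. There are at most countably many. Let $\nu_i$ be the normalised restriction of $\nu$ to $D_i$, and let $\mu_i=\int\hat P_x\,\nu_i(\dd x)$. On the remaining part $\nu_0$ of $\nu$ we have $\hat P_x=\delta_x$. Thus
\[
\nu=\nu_0+\sum_{i\ge1}p_i\nu_i,\qquad\mu=\nu_0+\sum_{i\ge1}p_i\mu_i.
\]
By Lemma \ref{lem:gap}(ii), $\nu_i$ has a gap relative to $(D_i,\mu_i)$. Moves in $D_i$ do not affect the other pieces, and they preserve non-atomicity.

We proceed in rounds. In round $k$, treat the components $D_i$ with $i\le k$ in turn, beginning with the move of Lemma \ref{lem:enter} when a component is treated for the first time. By Proposition \ref{prop:value}, finitely many moves bring the expected second moment of the $i$th normalised piece within $1/k$ of $\cM_2(\mu_i)$. Each round has finitely many histories, so no measurability question arises. We pad with $\psi=0$ to give the round a deterministic length.

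The resulting sequence is made of coin steps, and $\xi_n\lcx\mu$ at all times. The quantity $\cM_2(\mu)-\E[\cM_2(\xi_n)]$ is non-increasing. At the end of round $k$ it is at most $1/k+\sum_{i>k}p_i\cM_2(\mu_i)$, which tends to zero. By \eqref{eq:deficit}, $\dist(\xi_n,\mu)\to0$. By Proposition \ref{prop:lift}, the convergence also holds almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane} (Characterisation in the plane)}\label{app:plane}

We first show that no mass reaches the boundary of a component. The underlying fact about endpoints of disjoint planar segments is classical, and it fails in $\R^3$ \cite{Larman}.

\begin{lemma}\label{lem:ends}
Let $\nu\lcx\mu$ in $\mathcal P_2(\R^2)$ with $\mu$ absolutely continuous. Every martingale kernel $P$ from $\nu$ to $\mu$ satisfies $P_x(I(x))=1$ for $\nu$-a.e.\ $x$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:paving}, it suffices to find a Lebesgue null set that contains the relative boundary of $I(x)$ for $\nu$-a.e.\ $x$. Points have empty relative boundary. There are countably many open components, and each has null boundary. It remains to treat the endpoints of the one-dimensional components.

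Restrict $x$ to a Borel set of full measure on which $I$ is Borel. By a countable decomposition, and after possibly exchanging the coordinates, we may suppose that all the segments $I(x)$ meet two fixed vertical lines, with abscissae $a<b$. Let $\alpha$ and $\beta$ be the heights at which a segment meets these lines, and put $\tau=\alpha+\beta$. Two distinct components are disjoint, so $(\alpha-\alpha')(\beta-\beta')>0$. Hence
\[
|\alpha-\alpha'|+|\beta-\beta'|=|\tau-\tau'|.
\]
Thus $\tau$ determines the component, and $\alpha,\beta$ extend to Lipschitz functions of $\tau\in\R$.

Consider the set of pairs $(\tau,s)$ such that $s$ is the abscissa of an endpoint of the component labelled $\tau$. It is analytic and has at most two points above each $\tau$, so it is Lebesgue null. The endpoints form its image under the locally Lipschitz map
\[
(\tau,s)\longmapsto\Big(s,\ \alpha(\tau)+\frac{s-a}{b-a}\big(\beta(\tau)-\alpha(\tau)\big)\Big),
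\]
and so they form a null set too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Sufficiency is Theorem \ref{thm:det}, since a planar component that is not one-dimensional is a point or an open set.

Conversely, let $\nu\in\cS(\delta_\mu)$, and take the lift $(X_n)$ of Proposition \ref{prop:lift}. Almost surely $(X_\infty)_\#\nu=\mu$, so $\nu$ is non-atomic. The laws of $X_\infty(\cdot,x)$ form a martingale kernel from $\nu$ to $\mu$, so $\nu\lcx\mu$. By Lemma \ref{lem:ends}, $X_\infty(\omega,x)\in I(x)$ almost everywhere. Conditioning gives $X_n(\omega,x)\in\overline{I(x)}$ almost everywhere.

It follows that $I$ has the same law $\kappa$ under $\nu$ and $\mu$. Disintegrate $\nu=\int\nu_I\,\kappa(\dd I)$ and $\mu=\int\mu_I\,\kappa(\dd I)$. By uniqueness of disintegration, for almost every $\omega$,
\[
X_\infty(\omega,\cdot)_\#\nu_I=\mu_I\qquad\text{for $\kappa$-a.e.\ }I.
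\]
Let $A=\{x:\dim I(x)=1\}$. Outside a $\nu$-null set depending on $\omega$, points of one component in $A$ remain on its line at all times. Each $T_n$ is monotone on a set of full measure, so it cannot reverse their order. Hence $X_\infty(\omega,\cdot)$ is non-decreasing $\nu_I$-a.e., for $\kappa$-a.e.\ one-dimensional $I$.

There is only one monotone coupling of $\nu_I$ and $\mu_I$. So the restriction of $X_\infty(\omega,\cdot)$ to $A$ is almost surely the same element of $L^2(\nu|_A;\R^2)$. Its expectation is the identity, so it is the identity. Therefore $\mu|_A=\nu|_A$.

By Lemma \ref{lem:ends}, the kernel $\hat P$ also sends $\nu|_A$ to $\mu|_A$. Consequently
\[
\int_A\int|y-x|^2\,\hat P_x(\dd y)\,\nu(\dd x)=\int_A|y|^2\,\dd\mu-\int_A|x|^2\,\dd\nu=0.
\]
For $x\in A$ the measure $\hat P_x$ is not a Dirac mass, so the inner integral is positive. We conclude that $\nu(A)=0$.
\end{proof}

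\end{document}
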